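\documentclass[11pt,a4paper]{article}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,xspace,algorithm,algorithmic,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\palgo}{\texttt{ProjFGD}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\Xo}{X^{\star}}
\newcommand{\uu}{\mathfrak{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Norm-constrained Burer-Monteiro factorization \\ converges in logarithmic time from a random start}
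\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze projected factored gradient descent (\palgo) for positive semi-definite problems with a trace constraint, started from a uniformly random factor of \emph{full size}. We assume a deterministic restricted isometry condition whose constant does not depend on the dimension $n$. For any fixed rank and spectrum of the optimum, we prove that the method reaches accuracy $\varepsilon$ in $O(\log(n/\varepsilon))$ iterations with high probability. It uses no spectral initialization and no injected noise. Earlier guarantees of this kind need an initial point of polynomially small norm, which is infeasible for density matrices. The theorem applies to quantum state tomography with Pauli measurements, and to plain gradient descent for unconstrained matrix sensing.

The proof rests on an \emph{escape lemma}. We lift the iteration to a matrix group whose dimension depends only on the rank. There it has one invariant expanding cone, valid near all saddle points at once, and integration by parts gives an exponential tail for the escape time.
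\end{abstract}

\section{Introduction}
This paper is about the problem
\begin{equation}\label{eq:convex}
\min_{X} \; f(X) \quad \text{subject to} \quad X \succeq 0, \quad \Tr(X) \leq 1 \;\; (\text{or } \Tr(X) = 1),
\end{equation}
over $n \times n$ symmetric or Hermitian matrices, when a solution of rank $r \ll n$ is sought. The main example is quantum state tomography, where $X$ is a density matrix and $n$ is exponential in the number of qubits. The factorization $X = UU^H$ of Burer and Monteiro \cite{BM} leads to
\begin{equation}\label{eq:factored}
\min_{U} \; f(UU^H) \quad \text{subject to} \quad U \in \C,
\end{equation}
where $U$ is $n \times r$ and $\C$ is the unit ball, or the unit sphere, of the Frobenius norm.

Park, Kyrillidis, Bhojanapalli, Caramanis and Sanghavi \cite{Park} proposed projected gradient descent for \eqref{eq:factored}, under the name \palgo, and proved that it converges linearly near the optimum. In their experiments a random starting point works about as well as a spectral one. They point out that this observation has no supporting guarantee.

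To our knowledge, it has remained unexplained under a dimension-free restricted isometry property (RIP), even for $r=1$ and even without the constraint. RIP rules out spurious local minima of the unconstrained problem \cite{BNS, Zhang}, but a benign landscape does not prevent gradient descent from spending exponential time near saddle points \cite{Du}. The known fast rates under such a condition avoid this difficulty by starting extremely close to the origin \cite{SS}. On the sphere there is no such starting point.

\paragraph{Our approach.}
The column space of $U_t$ follows a subspace iteration whose matrix depends on $U_t$. This dependence is much stronger than the initial correlation with the optimum, so we do not try to track that correlation. We bound the \emph{volume} of the starting points that have not escaped by time $t$. Only a slice of dimension $O(r^2)$ is needed for this, which keeps $n$ out of the assumptions.

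\paragraph{Contributions.}
\begin{itemize}[leftmargin=0.4cm]
\item We prove an \emph{escape lemma} (Lemma \ref{lem:escape}). It needs no randomness in $f$, no Lipschitz Hessian, and no separation between the nonzero eigenvalues of the optimum.
\item We deduce that \palgo converges globally, at a linear rate, after $O(\log n)$ iterations (Theorem \ref{thm:main}). The result covers the ball and the sphere, real and complex matrices, and constraints that are active at the optimum. The dependence on $n$ is optimal.
\item For fixed rank and spectrum, we obtain recovery from a random start of full size with $O(n\log^6 n)$ Pauli measurements, or with $O(n)$ Gaussian measurements (Section \ref{sec:app}).
\end{itemize}

\subsection{Related work}
Spectral initialization followed by a local analysis is used in \cite{Park, Tu} and, for tomography, in \cite{Kyr, Hsu}. From a random start, gradient descent avoids strict saddles almost surely \cite{Lee}, but this gives no rate. A rate is available if noise is injected along the way \cite{Jin}.

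The closest result is that of St\"oger and Soltanolkotabi \cite{SS}, who prove fast convergence under RIP from a small random start; see \cite{SSX, Xu} for extensions. We compare with it in Section \ref{sec:diff}.

Less is known for starting points of full size. Chen, Chi, Fan and Ma \cite{CCFM} treat phase retrieval, where $r=1$, by a leave-one-out argument that uses the independence and symmetry of Gaussian measurements. Chen, Chen, Elmasri and Sun \cite{CCES} study general $r$ for the population loss, that is, for exact isometry. Their $O(\log n)$ bound is conditional on an assumption about the time spent near saddles, which they leave open. They allow targets of rank above $r$; for targets of rank $r$, Corollary \ref{cor:fgd} gives an unconditional bound. Wei, Zhang, Li and He \cite{Wei} start an over-parameterized Riemannian method from a random orthonormal frame. For fixed ranks they need an RIP constant of order $n^{-3}$.

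Several of our tools are borrowed. The identity behind Lemma \ref{lem:radial} is a discrete form of the explicit solution of Oja's flow \cite{YHM}. The behavior after escape is that of the noisy power method \cite{HP}, and Lemma \ref{lem:contract} uses a variant of the Hilbert projective metric \cite{Birk}. Invariant cones are standard in hyperbolic dynamics \cite{KH}, and averaging over an expanded subgroup is familiar from homogeneous dynamics \cite{EMM}.

\paragraph{Roadmap.}
Section \ref{sec:prelim} fixes notation and assumptions. Section \ref{sec:algo} states the algorithm and its guarantee, Section \ref{sec:app} gives two applications, and Section \ref{sec:disc} lists limitations. All proofs follow the references.

\section{Preliminaries}\label{sec:prelim}
\noindent\textbf{Notation.} The field $\F$ is $\R$ or $\mathbb{C}$. We write $A^H$ for the conjugate transpose, $\ip{A}{B} = \operatorname{Re}\Tr(A^HB)$, and $\sigma_i(A)$ for the $i$-th singular value. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The set $\C \subset \F^{n\times r}$ is either $\{\|U\|_F \le 1\}$ or $\{\|U\|_F = 1\}$, and $\mathcal{X} := \{UU^H : U \in \C\}$. Throughout, $n \ge 2r$.

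\medskip
\noindent\textbf{Assumptions.} The function $f$ is differentiable on Hermitian matrices.

\begin{assumption}\label{ass:rip}
For all $X, Y \in \mathcal{X}$, $\;\|\nabla f(X) - \nabla f(Y) - (X - Y)\|_2 \le \delta \|X - Y\|_F$.
\end{assumption}

If $f$ is $\mu$-strongly convex and $L$-smooth, then $\frac{2}{L+\mu}f$ satisfies this with $\delta = \frac{L-\mu}{L+\mu}$. A linear map $\A$ has the \emph{$(k,\delta)$-RIP} if $\big|\|\A(X)\|^2 - \|X\|_F^2\big| \le \delta\|X\|_F^2$ for all Hermitian $X$ of rank at most $k$. By polarization, $f(X) = \frac12\|\A(X) - y\|^2$ satisfies Assumption \ref{ass:rip} under the $(2r+1,\delta)$-RIP.

Let $U^\star$ solve \eqref{eq:factored}, let $\Xo = U^\star U^{\star H}$, and let $P$ be the orthogonal projector onto its range. The Lagrange condition $\nabla f(\Xo) U^\star = -\nu U^\star$ says that
\[
\nabla f(\Xo) = -\nu P + N, \qquad PN = NP = 0 .
\]
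For the ball we have $\nu \ge 0$, and $\nu = 0$ unless $\Tr(\Xo) = 1$.

\begin{assumption}\label{ass:opt}
$\Xo$ has rank $r$, $\;\|N\|_2 \le \delta$, and $-\delta \le \nu \le 1$.
\end{assumption}

The last two conditions hold whenever $\|\nabla f(\Xo)\|_2 \le \delta$. They also allow a multiplier of order one. We set
\[
\sigma := \sigma_r(\Xo) \le 1/r, \qquad \gamma := \sigma + \nu .
\]

\section{The \palgo algorithm with a random start}\label{sec:algo}
Algorithm \ref{algo} is the iteration of \cite{Park}, with the spectral step replaced by a random draw. The projection $\Pi_\C$ is a rescaling. We denote the scaling factor at step $t$ by $\xi_t$, and put $X_t = U_tU_t^H$.

\begin{algorithm}[h]
\caption{\palgo with a random start}\label{algo}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $f$, rank $r$, step size $\eta$, scale $\alpha \in (0,1]$ (with $\alpha = 1$ for the sphere).
\STATE Draw $U_0$ uniformly from $\{U \in \F^{n \times r} : \|U\|_F^2 = \alpha\}$.
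\FOR{$t = 0, 1, 2, \dots$}
\STATE $U_{t+1} = \Pi_{\C}\big(U_t - \eta \nabla f(X_t) U_t\big) = \xi_t \big(I - \eta \nabla f(X_t)\big) U_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Why is a start of full size difficult?}
Initially, the component of $U_0$ in the range of $\Xo$ has size about $n^{-1/2}$. Assumption \ref{ass:rip} allows an error of size $\eta\delta$ in this component at every step. An adversary who was limited only in the \emph{size} of the error could cancel the signal at once.

What prevents this is that the error is a \emph{Lipschitz} function of the iterate, so it cannot undo the separation of two nearby trajectories. For $r > 1$ this is delicate. Columns escape at different times and speeds. A column that escapes early amplifies small differences between trajectories, and feeds them back into the columns that are still trapped. The lift in our proof accounts for these fast directions together with the slow ones.

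\subsection{Theoretical guarantees}

\begin{theorem}[Global convergence rate]\label{thm:main}
There are absolute constants $c_0, C_0 > 0$ with the following property. Let Assumptions \ref{ass:rip} and \ref{ass:opt} hold, and suppose that
\begin{equation}\label{eq:cond}
\max\{\delta, \eta\} \le \epsilon := c_0\, \frac{\sigma^2}{r^3}.
\end{equation}
Then, for every $\beta \in (0,1)$, with probability at least $1 - \beta$ over $U_0$,
\begin{equation}\label{eq:rate}
\|X_t - \Xo\|_F \le e^{-\eta\sigma (t - T)/8} \qquad \text{for all } t \ge T := \frac{C_0}{\eta\sigma} \log\frac{n}{\alpha\beta\sigma}.
\end{equation}
\end{theorem}

The objective may be chosen adversarially, as long as it is fixed before $U_0$ is drawn. For pure states, $r = \sigma = 1$, so $\delta$ and $\eta$ can be absolute constants.

\medskip
\noindent\textbf{The $\log n$ term is necessary.} Take the ball and $f(X) = \frac12\|X - P/r\|_F^2$. Then $PU_{t+1} = \xi_t PU_t\big((1+\eta\sigma)I - \eta U_t^HU_t\big)$, so $\E\ip{P}{X_t} \le e^{2\eta\sigma t}\, r/n$. Since $\ip{P}{\Xo} = 1$, order $\log(n/r)/(\eta\sigma)$ iterations are needed.

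\medskip
\noindent\textbf{Key lemma.} Let $b_t \in [0,\infty]$ be the tangent of the largest principal angle between the ranges of $X_t$ and $\Xo$.

\begin{lemma}[Escape lemma]\label{lem:escape}
Under the hypotheses of Theorem \ref{thm:main}, with probability at least $1-\beta$,
\[
b_t \le \frac{C\epsilon}{\gamma} \qquad \text{for all } t \ge \frac{C}{\eta\gamma}\log\frac{n}{\beta\epsilon},
\]
where $C$ is an absolute constant that does not depend on $c_0$.
\end{lemma}

\subsection{Main differences with \cite{SS}}\label{sec:diff}
Let $\kappa = \sigma_1(\Xo)/\sigma_r(\Xo)$. Theorem 3.4 of \cite{SS} requires $\|U_0\|_2 \lesssim n^{-3\kappa}\|U^\star\|_2$. At that scale $\nabla f(X_t) \approx \nabla f(0)$ until the column space has aligned, so the early iterations are a power method for one fixed matrix. In effect, they carry out the spectral initialization.

At full size the matrix changes by order $\delta$ while the column space is still unaligned, and the trajectory may pass near saddles of every rank. Theorem \ref{thm:main} shows that this costs only $O(\log n)$ iterations. The price is the dependence on the rank. When $\Tr(\Xo)=1$, our condition holds for $\delta \lesssim \kappa^{-2} r^{-5}$, while \cite{SS} needs $\delta \lesssim \kappa^{-2} r^{-1/2}$.

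\section{Applications}\label{sec:app}

\subsection{Quantum state tomography}
Let $n$ be a power of two, let $P_1, \dots, P_m$ be independent uniformly random Pauli matrices, and put $\A(X)_i = \sqrt{n/m}\,\Tr(P_iX)$. Liu \cite{Liu} proved that $\A$ has the $(k,\delta)$-RIP with high probability once $m \ge C\delta^{-2} k n \log^6 n$.

\begin{corollary}\label{cor:qst}
There are absolute constants $c, C>0$ such that, if $0 < s \le 1/r$ and $m \ge C r^7 s^{-4} n \log^6 n$, the following holds with high probability over $\A$. Let $X^\natural$ be any density matrix of rank $r$ with $\sigma_r(X^\natural) \ge s$. Let $y = \A(X^\natural) + w$ with $\|\A^*(w)\|_2 \le c s^2 r^{-7/2}$. Run Algorithm \ref{algo} on $f(X) = \frac12\|\A(X) - y\|^2$, on the ball or the sphere, with $\alpha = 1$ and $\eta = cs^2r^{-3}$. Then, with probability at least $1-\beta$ over $U_0$, for every $\varepsilon \in (0,1)$,
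\[
\|X_t - X^\natural\|_F \le \varepsilon + 4\sqrt{r}\,\|\A^*(w)\|_2 \qquad \text{for all } t \ge \frac{Cr^3}{s^3}\log\frac{n}{\beta s\varepsilon}.
\]
\end{corollary}

In particular, with $O(n \log^6 n)$ noiseless Pauli measurements, every pure state is recovered from a Haar-random initial state in a number of iterations that is linear in the number of qubits.

\subsection{Matrix sensing without constraints}
If the ball is large enough, the projection never acts. The theorem then describes plain gradient descent.

\begin{corollary}\label{cor:fgd}
Let $\Xo \succeq 0$ have rank $r$ and arbitrary trace. Fix $\lambda \ge 4\sqrt r\,\|\Xo\|_F$, and put $\sigma = \sigma_r(\Xo)/\lambda$. Let $\A$ have the $(2r+1,\delta)$-RIP, and assume \eqref{eq:cond}. Draw $U_0$ uniformly with $\|U_0\|_F^2 = \alpha\lambda$, where $\alpha \in (0,1]$, and iterate
\[
U_{t+1} = U_t - \tfrac{\eta}{\lambda}\,\A^*\A(U_tU_t^H - \Xo)\,U_t .
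\]
Then, with probability at least $1-\beta$, the error $\|X_t - \Xo\|_F/\lambda$ obeys the bound \eqref{eq:rate}.
\end{corollary}

A Gaussian map has the required RIP with $O(nr/\delta^2)$ measurements \cite{CP}. For fixed $r$ and $\sigma$, this is the optimal order $O(n)$.

\section{Discussion}\label{sec:disc}
Under a dimension-free isometry condition, \palgo needs neither a spectral start nor a small one. The result has three limitations. The dependence on $r$ in \eqref{eq:cond} is polynomial but probably far from optimal. The rank must be known. Finally, $\nabla f(\Xo)$ must be small off the range of $\Xo$, which excludes heavy noise and targets with a large $(r+1)$-th eigenvalue. In those cases the number of strongly expanding directions can grow with $n$, and our volume estimate no longer applies.

\appendix
\section{Proofs of global convergence of \palgo}

Below, $C$ and $O(\cdot)$ denote absolute constants that do not depend on $c_0$. For matrices, $O(\cdot)$ refers to the spectral norm. The constant $c_0$ is chosen last, and small enough. Note that $\sigma/2 \le \gamma \le 2$.

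Choose coordinates in which $\Xo = \diag(\Sigma, 0)$, with $\Sigma$ diagonal of size $r$ and $\Sigma_{rr} = \sigma$. This does not change the law of $U_0$. Superscripts $11$, $12$, $21$, $22$ denote blocks, the first of which has size $r$. Define
\[
G(X) = \big(I - \eta\nabla f(X)\big)(I + 2\eta X)^{1/2}, \qquad \phi(X) = X(I + 2\eta X)^{-1},
\]
and put $G_t = G(X_t)$ and $J_t = (I + 2\eta U_t^HU_t)^{-1/2}$. Since $(I+2\eta X_t)^{1/2}U_tJ_t = U_t$, the algorithm reads
\begin{equation}\label{eq:iter}
U_{t+1} = \xi_t\, G_t U_t J_t, \qquad X_{t+1} = \xi_t^2\, G_t\, \phi(X_t)\, G_t^H .
\end{equation}

On $\mathcal X$, the map $X \mapsto X - \nabla f(X)$ is $\delta$-Lipschitz from the Frobenius to the spectral norm, and its values have norm at most $3$. Write
\[
G(X) = (I - \eta X)(I + 2\eta X)^{1/2} + \eta\big(X - \nabla f(X)\big)(I + 2\eta X)^{1/2}.
\]
The power series of $(1-s)\sqrt{1+2s}$ has no linear term. Hence
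\begin{equation}\label{eq:Glip}
\|G(X) - G(Y)\|_2 \le C\eta(\eta + \delta)\|X - Y\|_F \le C\eta\epsilon\|X - Y\|_F \qquad (X, Y \in \mathcal X).
\end{equation}
Moreover $G(\Xo) = \diag(D, I) - \eta N$, where
\[
D = (1+\eta\nu)(I + 2\eta\Sigma)^{1/2} =: \diag(e^{\eta a_1}, \dots, e^{\eta a_r}).
\]
Here $a_i = \Sigma_{ii} + \nu + O(\eta)$. It follows that
\begin{equation}\label{eq:Gnear}
0.9\gamma \le a_i \le 3, \qquad G_t = \diag(D, I) + O(\eta\epsilon).
\end{equation}
In particular $G_t$ is invertible, and almost surely every $U_t$ has rank $r$.

\subsection{Proof of Theorem \ref{thm:main}}
Besides the escape lemma, we need two deterministic statements. They are proved in Sections \ref{sec:collapse} and \ref{sec:contract}.

\begin{lemma}\label{lem:collapse}
For all $t$, $\;\sigma_r(X_t)^{-1} \le \sigma^{-1} e^{6\eta\gamma t}\big(\sigma_r(X_0)^{-1} + 2\eta t\big)$.
\end{lemma}

\begin{lemma}\label{lem:contract}
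Suppose that $b_t \le C\epsilon/\gamma$ for all $t \ge t_1$. Then there are numbers $\mathcal L_t \ge 0$ with $\mathcal L_{t_1} \le 1 + \log\frac{1}{\sigma\,\sigma_r(X_{t_1})}$ such that, for all $t \ge t_1$,
\[
\|X_t - \Xo\|_F \le C\mathcal L_t, \qquad \mathcal L_{t+1} \le \mathcal L_t - \tfrac{\eta\sigma}{8}\min\{\mathcal L_t, 1\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The matrix $U_0$ is a rescaled Gaussian matrix whose real coordinates are standard normal. With probability at least $1-\beta/4$, each column of this Gaussian matrix is at distance at least $\beta/(4r)$ from the span of the others. Its least singular value is then at least $\beta/(4r^{3/2})$. By Markov's inequality, its squared Frobenius norm is at most $8nr/\beta$ with probability at least $1-\beta/4$. On these two events, $\sigma_r(X_0) \ge \alpha\beta^3/(128nr^4)$.

Apply Lemma \ref{lem:escape} with $\beta/2$. It gives a time $t_1 \le \frac{C}{\eta\gamma}\log\frac{n}{\beta\epsilon}$ from which Lemma \ref{lem:contract} applies. By Lemma \ref{lem:collapse}, $\mathcal L_{t_1} \le C\log\frac{n}{\alpha\beta\epsilon}$. After at most $\lceil 8\mathcal L_{t_1}/(\eta\sigma)\rceil$ further steps we have $\mathcal L_t \le 1$. From then on, $\mathcal L_t$ contracts by the factor $1-\eta\sigma/8$ at every step. This gives \eqref{eq:rate} for a large enough $C_0$.
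\end{proof}

\subsection{Proof of Lemma \ref{lem:escape}}

\paragraph{Reduction to $2r$ dimensions.}
Write $U_0$ as a positive multiple of $\binom{A}{B}$, where $A \in \F^{r\times r}$ and $B \in \F^{(n-r)\times r}$ have independent standard normal real coordinates. Put
\[
S_0 = B(B^HB)^{-1/2}, \qquad Q_0 = A(B^HB)^{-1/2}, \qquad K_0 = 0 \in \F^{(n-r)\times r},
\]
and define recursively
\begin{gather*}
F_t = G_t^{11} + G_t^{12}K_t, \qquad K_{t+1} = (G_t^{21} + G_t^{22}K_t)F_t^{-1}, \qquad \Gamma_t = G_t^{22} - K_{t+1}G_t^{12}, \\
E_t = (S_t^H\Gamma_t^H\Gamma_tS_t)^{1/2}, \qquad S_{t+1} = \Gamma_tS_tE_t^{-1}.
\end{gather*}
Every $S_t$ has orthonormal columns. As long as $\|K_t\|_2 \le 1$, \eqref{eq:Gnear} gives $\|K_{t+1}\|_2 \le (1-\eta\gamma/2)\|K_t\|_2 + C\eta\epsilon$. By induction,
\begin{equation}\label{eq:frames}
\|K_t\|_2 \le C\epsilon/\gamma \le 1, \qquad F_t = D + O(\eta\epsilon), \qquad \Gamma_t = I + O(\eta\epsilon), \qquad E_t = I + O(\eta\epsilon).
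\end{equation}
The definitions are arranged so that $G_t\Xi_t = \Xi_{t+1}\widehat G_t$, where
\[
\Xi_t = \begin{pmatrix} I & 0 \\ K_t & S_t \end{pmatrix} \in \F^{n \times 2r}, \qquad
\widehat G_t = \begin{pmatrix} F_t & G_t^{12}S_t \\ 0 & E_t \end{pmatrix} = \widehat D + O(\eta\epsilon), \qquad \widehat D = \diag(D, I_r).
\]
The matrix $\Xi_t$ has norm at most $2$, and it has a left inverse $\Xi_t^{+}$ of norm at most $2$.

\paragraph{The lift.}
Put $a_{r+1} = \dots = a_{2r} = 0$ and $\gamma_0 = \gamma/(16r^2)$. Choose $\theta \in [\gamma/4, \gamma/2]$ at distance at least $\gamma_0$ from every difference $a_i - a_j$. This is possible because only the positive differences with $i,j \le r$ can interfere, and they exclude a set of length less than $\gamma/8$.

Let $\uu$ be the space of $2r \times 2r$ matrices supported on $\{(i,j) : a_i - a_j > \theta\}$, and let $\pi$ be the orthogonal projection onto $\uu$. This space consists of the whole $12$ block and part of the $11$ block. It is closed under products, its elements are nilpotent, and its real dimension $p$ is at most $3r^2$.

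Let $\Lambda$ be an independent standard Gaussian element of the $11$ part of $\uu$. This variable is auxiliary and has no effect on the algorithm. Define
\[
x = \begin{pmatrix} \Lambda & Q_0 \\ 0 & 0\end{pmatrix} \in \uu, \qquad g_0 = I + x, \qquad g_{t+1} = \widehat G_t g_t, \qquad W_t = \Xi_t\, g_t \binom{0}{I}.
\]
Each $g_t$ lies in the group $\mathcal G$ of invertible block upper triangular matrices, and $W_{t+1} = G_tW_t$. By \eqref{eq:iter},
\begin{equation}\label{eq:R}
U_t = W_tR_t, \qquad R_{t+1} = \xi_tR_tJ_t,
\end{equation}
where $R_0$ is a positive multiple of $(B^HB)^{1/2}$.

Let $Q_t = g_t^{12}(g_t^{22})^{-1}$ and $q_t = \sigma_r(Q_t)$. The range of $U_t$ is that of $\Xi_t\binom{Q_t}{I}$. When $q_t>0$, this is the graph of $K_t + S_tQ_t^{-1}$, so
\begin{equation}\label{eq:bq}
b_t \le C\epsilon/\gamma + 1/q_t .
\end{equation}

Set $\rho = c_1/r^4$, where $c_1$ is a small absolute constant fixed in Lemma \ref{lem:stokes}. Since $\epsilon/\gamma \le 2c_0/r^4$, the choice of $c_0$ makes $\epsilon/(\gamma\rho)$ as small as we wish. We have $Q_{t+1} = (F_tQ_t + G_t^{12}S_t)E_t^{-1}$. Therefore \eqref{eq:Gnear} and \eqref{eq:frames} give
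\begin{equation}\label{eq:grow}
q_t \ge \rho \quad \Longrightarrow \quad q_{t+1} \ge \frac{(e^{0.9\eta\gamma} - C\eta\epsilon)\,q_t - C\eta\epsilon}{1 + C\eta\epsilon} \ge e^{\eta\gamma/2} q_t .
\end{equation}

\paragraph{Two estimates on the lift.}
For fixed $B$, all the matrices above, and the scalars $\xi_t$, are locally Lipschitz functions of $x \in \uu$. By Rademacher's theorem, they are all differentiable at almost every $x$. At such a point, and for $v \in \uu$, define
\[
Z_t(v) = dg_t(v)\, g_t^{-1}, \qquad \Theta_t v = \pi Z_t(v).
\]
Let $\mathcal D$ be the map $v \mapsto \widehat D v \widehat D^{-1}$ on $\uu$, and put $j_t = \det\Theta_t/(\det \mathcal D)^t$. Determinants and traces of maps between matrix spaces are taken over $\R$.

\begin{lemma}[Invariant cone]\label{lem:cone}
For almost every $x$, all $t$ and all $v \in \uu$,
\[
\|Z_t(v) - \Theta_tv\|_F \le \|\Theta_tv\|_F, \qquad \|\Theta_tv\|_F \ge e^{\eta\theta t}\|Z_0(v)\|_F .
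\]
Moreover, $j_0 = 1$ and $e^{-\eta\gamma/100} \le j_{t+1}/j_t \le e^{\eta\gamma/100}$.
\end{lemma}

\begin{lemma}[Anti-concentration]\label{lem:stokes}
If $c_1$ is small enough, then for all $t$,
\[
\E\big[j_t\one\{q_t \le \rho\}\big] \le \tfrac12\rho^{1/5}\Big(\E\big[j_t\one\{q_t \le 1\}\big] + n^3e^{-\eta\gamma t/5}\Big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:escape}]
Let $\tau = \lceil 2\log(1/\rho)/(\eta\gamma)\rceil$. Then $\rho \le e^{-\eta\gamma\tau/3}$, and \eqref{eq:grow} shows that $\{q_{t+\tau} \le 1\} \subseteq \{q_t \le \rho\}$. Put $m_t = \E[j_t\one\{q_t \le 1\}]$. The two lemmas give
\[
m_{t+\tau} \le e^{\eta\gamma\tau/100}\, \E\big[j_t\one\{q_t \le \rho\}\big] \le \tfrac12 e^{-\eta\gamma\tau/20}\big(m_t + n^3e^{-\eta\gamma t/5}\big).
\]
Since $m_0 \le 1$, induction gives $m_t \le n^3e^{-\eta\gamma t/20}$ for every multiple $t$ of $\tau$. For these $t$, the bound $j_t \ge e^{-\eta\gamma t/100}$ yields
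\[
\Pr(q_t \le 1) \le n^3e^{-\eta\gamma t/25}.
\]
Take the first multiple of $\tau$ at which the right-hand side is at most $\beta$. If $q_t > 1$ at that time, then \eqref{eq:grow} gives $q_t \ge 1/\epsilon$ after $\lceil 2\log(1/\epsilon)/(\eta\gamma)\rceil$ more steps, and at all later times. The claim follows from \eqref{eq:bq}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cone}}
Fix a point of differentiability $x$ and a direction $v$, and let $d$ denote the derivative in that direction. We first bound the variation of $X_t$ by the \emph{relative} variation of $W_0, \dots, W_t$. It is essential that the bound does not involve the least singular value of $U_t$.

\begin{lemma}\label{lem:radial}
Suppose that $dW_s = \ZZ_sW_s$ with $\|\ZZ_s\|_2 \le z_s$ for $s \le t$, where $z_0 \le \dots \le z_t$. Then
\[
\|dX_t\|_F \le 4z_t + 8\eta\sum_{s<t}z_s .
\]
\end{lemma}

\begin{proof}
Let $M_s = (R_sR_s^H)^{-1}$ and $\Omega_s = -R_s^H\,dM_s\,R_s$. Differentiating $X_s = W_sM_s^{-1}W_s^H$ gives
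\begin{equation}\label{eq:dX}
dX_s = \ZZ_sX_s + X_s\ZZ_s^H + U_s\Omega_sU_s^H .
\end{equation}
By \eqref{eq:R}, $M_{s+1} = \xi_s^{-2}(M_s + 2\eta W_s^HW_s)$. Differentiating this identity gives
\begin{equation}\label{eq:Omega}
\Omega_{s+1} = J_s\big(\Omega_s - 2\eta\, U_s^H(\ZZ_s + \ZZ_s^H)U_s\big)J_s + 2(d\log\xi_s)\,I .
\end{equation}
Taking the trace in \eqref{eq:dX}, we also see that:
\begin{itemize}
\item[$(*)$] if $d\Tr(X_s) = 0$, then some convex combination of the eigenvalues of $\Omega_s$ lies in $[-2z_s, 2z_s]$.
\end{itemize}

We claim that, for $s \le t$, the spectrum of $\Omega_s$ lies in an interval that meets $[-2z_s, 2z_s]$ and has length at most $8\eta\sum_{k<s}z_k$. For $s = 0$ this follows from $(*)$, because $\Omega_0$ is a multiple of $I$ and $\Tr(X_0) = \alpha$.

Let $[\lambda_-, \lambda_+]$ be such an interval at time $s<t$. We have $J_s^2 + 2\eta J_sU_s^HU_sJ_s = I$ and $\|U_s\|_2 \le 1$. Hence the first term of \eqref{eq:Omega} has its spectrum in
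\[
\big[\lambda_- - 2\eta(\lambda_- + 2z_s)_+,\;\; \lambda_+ + 2\eta(2z_s - \lambda_+)_+\big].
\]
This interval contains $[\lambda_-,\lambda_+]$. It is longer by at most $8\eta z_s$, because $[\lambda_-,\lambda_+]$ meets $[-2z_s,2z_s]$. If $d\xi_s = 0$, the claim follows at time $s+1$.

If $d\xi_s \neq 0$, then $\Tr(X_{s+1}) = 1$ near $x$. This is clear for the sphere. For the ball, $\xi_s \le 1$ everywhere, so $d\xi_s \ne 0$ forces $\xi_s < 1$. The second term of \eqref{eq:Omega} translates the interval, and by $(*)$ the translate meets $[-2z_{s+1}, 2z_{s+1}]$. This proves the claim.

Thus $\|\Omega_t\|_2 \le 2z_t + 8\eta\sum_{s<t}z_s$. The lemma follows from \eqref{eq:dX} and $\|U_t\|_F \le 1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cone}]
Write $Z_t = Z_t(v)$, $u_t = \|\pi Z_t\|_F$ and $w_t = \|Z_t - \pi Z_t\|_F$. We show by induction that
\begin{equation}\label{eq:ind}
w_t \le u_t, \qquad \|dK_t\|_2 + \|dS_t\|_2 \le u_t, \qquad u_t \ge e^{\eta\theta}u_{t-1} \;\;(\text{if } t \ge 1).
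\end{equation}
At $t = 0$ we have $dK_0 = dS_0 = 0$ and $Z_0 = v(I+x)^{-1} \in \uu$. The map $\Theta_0$ is the identity plus a nilpotent map, so $j_0 = 1$.

Assume \eqref{eq:ind} up to time $t$. For $s \le t$ we have $dW_s = (d\Xi_s + \Xi_sZ_s)\Xi_s^{+}W_s$, so Lemma \ref{lem:radial} applies with $z_s = Cu_s$. Since $\eta\sum_{s<t}u_s \le u_t/\theta$, it gives $\|dX_t\|_F \le Cu_t/\gamma$. By \eqref{eq:Glip},
\[
dG_t = O(\eta\epsilon u_t/\gamma).
\]
Differentiating $K_{t+1}F_t = G_t^{21} + G_t^{22}K_t$, we obtain
\[
dK_{t+1} = \Gamma_t\,dK_t\,F_t^{-1} + O(\eta\epsilon u_t/\gamma).
\]
Recall that $G_t^{12} = O(\eta\epsilon)$, and note that $E_t^2 = I + S_t^H(\Gamma_t^H\Gamma_t - I)S_t$. It follows that $dF_t$, $d(G_t^{12}S_t)$, $d\Gamma_t$ and $dE_t$ are all $O(\eta\epsilon u_t/\gamma)$. Consequently
\[
d\widehat G_t = O(\eta\epsilon u_t/\gamma), \qquad dS_{t+1} = \Gamma_t\,dS_t\,E_t^{-1} + O(\eta\epsilon u_t/\gamma).
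\]
Using \eqref{eq:frames}, $\|F_t^{-1}\|_2 \le 1$ and $\epsilon \le 4c_0\gamma^2$, we conclude that
\begin{equation}\label{eq:dKS}
\|dK_{t+1}\|_2 + \|dS_{t+1}\|_2 \le (1 + C\eta\epsilon/\gamma)\,u_t \le e^{\eta\theta}u_t .
\end{equation}

Next, $Z_{t+1} = \widehat G_tZ_t\widehat G_t^{-1} + d\widehat G_t\,\widehat G_t^{-1}$. Therefore
\begin{equation}\label{eq:Zrec}
\|Z_{t+1} - \widehat DZ_t\widehat D^{-1}\|_F \le \eta\epsilon_1u_t, \qquad \epsilon_1 := \frac{C\sqrt r\,\epsilon}{\gamma} \le \frac{\gamma}{600r^2} \le \gamma_0 .
\end{equation}
Conjugation by $\widehat D$ multiplies the $(i,j)$ entry by $e^{\eta(a_i - a_j)}$. By the choice of $\theta$,
\[
u_{t+1} \ge \big(e^{\eta(\theta+\gamma_0)} - \eta\epsilon_1\big)u_t \ge e^{\eta\theta}u_t \ge \big(e^{\eta(\theta-\gamma_0)} + \eta\epsilon_1\big)u_t \ge w_{t+1}.
\]
Together with \eqref{eq:dKS}, this closes the induction.

In particular, every $\Theta_t$ is invertible. Inequality \eqref{eq:Zrec} holds for every $v$, and $\mathcal D^{-1}$ is a contraction. So $\mathcal D^{-1}\Theta_{t+1}\Theta_t^{-1}$ is within $\eta\epsilon_1$ of the identity in operator norm. Its determinant $j_{t+1}/j_t$ is therefore positive, and $|\log(j_{t+1}/j_t)| \le 2p\eta\epsilon_1 \le \eta\gamma/100$.
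\end{proof}

\subsection{Proof of Lemma \ref{lem:stokes}}
\begin{proof}
We integrate by parts against a bounded vector field whose divergence is large where $q_t \le \rho$.

\medskip\noindent\emph{The vector field.}
For $Q \in \F^{r\times r}$, define
\[
\psi_s(Q) = Q(Q^HQ + s^2I)^{-1}, \qquad \Psi(Q) = \int_\rho^1\psi_s(Q)\,ds .
\]
The map $\Psi$ is smooth. The singular values of $\Psi(Q)$ are at most $\int_0^\infty (1+s^2)^{-1}ds < 2$, so $\|\Psi\|_F \le 2\sqrt r$. The derivative of $\psi_s$ in a direction $Y$ is
\begin{equation}\label{eq:dpsi}
d\psi_s[Y] = s^2(QQ^H + s^2I)^{-1}\,Y\,(Q^HQ + s^2I)^{-1} - \psi_sY^H\psi_s .
\end{equation}
We have $\|\psi_s\|_2 \le 1/(2s)$, $\|\psi_sQ^H\|_2 \le 1$ and $\|Q^H\psi_s\|_2 \le 1$. Hence $d\psi_s[YQ]$ and $d\psi_s[QY]$ both have Frobenius norm at most $\|Y\|_F/s$. Integrating over $s$,
\begin{equation}\label{eq:side}
\|d\Psi[YQ]\|_F, \;\; \|d\Psi[QY]\|_F \;\le\; \|Y\|_F\log(1/\rho).
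\end{equation}

To compute the trace of \eqref{eq:dpsi}, we may assume that $Q$ is diagonal with entries $s_1, \dots, s_r \ge 0$. Use the real basis of matrix units and, if $\F = \mathbb C$, their imaginary multiples. The $i$-th real diagonal unit contributes $(s^2 - s_i^2)/(s^2 + s_i^2)^2$. Every other basis element contributes a nonnegative amount. Integrating over $s$,
\begin{equation}\label{eq:div}
\Tr(d\Psi) \ge \sum_{i=1}^r\Big(\frac{\rho}{\rho^2 + s_i^2} - \frac{1}{1 + s_i^2}\Big) \ge \frac{1}{2\rho}\one\{\sigma_r(Q) \le \rho\} - r .
\end{equation}
Also, $|\Tr(d\Psi)| \le Cr^2/\rho$.

\medskip\noindent\emph{Its divergence along the lift.}
Let $\mathbf e_1, \dots, \mathbf e_p$ be the real basis of $\uu$ of the same kind. On $\mathcal G$, consider the matrix of one-forms $Z = dg\,g^{-1}$ and its components $\vartheta^k = \ip{\mathbf e_k}{Z}$. With $Q = g^{12}(g^{22})^{-1}$, direct differentiation gives
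\begin{equation}\label{eq:MC}
dZ = Z \wedge Z, \qquad dQ = Z^{12} + Z^{11}Q - QZ^{22}.
\end{equation}
Let $V = \sum_kV^k\mathbf e_k$ be the element of $\uu$ whose $12$ block is $\Psi(Q)$ and whose other blocks vanish. Define a smooth $(p-1)$-form on $\mathcal G$ by
\[
\omega = \sum_k(-1)^{k-1}V^k\bigwedge_{l \ne k}\vartheta^l .
\]

Fix $B$ and $t$, and let $g_t^\sharp$ denote pullback by the map $x \mapsto g_t$. At a point of differentiability, put $v_k = \Theta_t^{-1}\mathbf e_k$ and $\bar v = \Theta_t^{-1}V$. The vectors $v_k$ are dual to the forms $g_t^\sharp\vartheta^k$. Evaluating on $(v_1, \dots, v_p)$ gives, for any function $h$ differentiable at $x$,
\[
dh \wedge g_t^\sharp\omega = dh(\bar v)\,\det\Theta_t\;dx, \qquad g_t^\sharp d\omega = \mathsf{div}\cdot\det\Theta_t\;dx,
\]
where, by the first identity in \eqref{eq:MC},
\[
\mathsf{div} = \sum_k dV^k(v_k) + \sum_k\ip{\mathbf e_k}{Z_t(\bar v)Z_t(v_k) - Z_t(v_k)Z_t(\bar v)}.
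\]

By Lemma \ref{lem:cone}, $\|Z_t(v_k)\|_F \le \sqrt2$ and $\|Z_t(\bar v)\|_F \le 2\sqrt{2r}$. So the second sum is at most $8p\sqrt r$ in absolute value. In the first sum, only the $\mathbf e_k$ in the $12$ block contribute. For these, the $12$ block of $Z_t(v_k)$ is that of $\mathbf e_k$, and its diagonal blocks have Frobenius norm at most $1$. By \eqref{eq:MC} and \eqref{eq:side}, the first sum differs from $\Tr(d\Psi)$ by at most $2p\log(1/\rho)$. Thus $\mathsf{div}$ is bounded, and by \eqref{eq:div},
\begin{equation}\label{eq:divlow}
\mathsf{div} \ge \frac{1}{2\rho}\one\{q_t \le \rho\} - Cr^3\log(1/\rho).
\end{equation}

\medskip\noindent\emph{Integration by parts.}
For a compactly supported Lipschitz function $h$ on $\uu$, Stokes' theorem gives $\int h\,g_t^\sharp d\omega = -\int dh\wedge g_t^\sharp\omega$. This holds although $g_t$ is only locally Lipschitz: its mollifications converge locally uniformly, and their derivatives are locally bounded and converge almost everywhere. Dividing by $(\det\mathcal D)^t$,
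\begin{equation}\label{eq:ibp}
\int h\;\mathsf{div}\;j_t\,dx = -\int dh(\bar v)\,j_t\,dx .
\end{equation}

Let $\varphi(x) \propto \exp(-\frac12\|\Lambda\|_F^2 - \frac12\|A\|_F^2)$ be the density of $x$ given $B$, where $A = Q_0(B^HB)^{1/2}$. We apply \eqref{eq:ibp} to
\[
h = \varphi\cdot\chi(q_t), \qquad \chi(q) = \min\{1, (2-2q)_+\}.
\]
This $h$ is not compactly supported. However, $j_t$ and $\mathsf{div}$ are bounded, and $\bar v = Z_0(\bar v)(I+x)$ grows at most linearly in $x$. Together with the two bounds below, this justifies \eqref{eq:ibp} by a cutoff and dominated convergence.

First, by \eqref{eq:MC}, moving from $x$ to $x + s\bar v$ changes $Q_t$ into
\[
(I + sZ^{11})\,Q_t\,(I - sZ^{22}) + sZ^{12} + o(s), \qquad Z = Z_t(\bar v).
\]
So $q_t$ changes at rate at most $\|Z^{12}\|_2 + q_t(\|Z^{11}\|_2 + \|Z^{22}\|_2)$. Therefore, almost everywhere,
\[
\big|d(\chi(q_t))(\bar v)\big| \le C\sqrt r\,\one\{q_t \le 1\}.
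\]

Second, $d\Lambda = Z_0^{11}(I+\Lambda)$ and $dA = Z_0^{12}(B^HB)^{1/2} + Z_0^{11}A$. By Lemma \ref{lem:cone},
\[
|d\log\varphi(\bar v)| \le \ell\,\|Z_0(\bar v)\|_F \le 2\sqrt r\,\ell\,e^{-\eta\theta t}, \qquad \ell := \|\Lambda\|_F(1 + \|\Lambda\|_F) + \|A\|_F(\|A\|_F + \|B\|_F).
\]
Here $\E\,\ell \le Cnr$, and $j_te^{-\eta\theta t} \le e^{-\eta\gamma t/5}$.

Insert these bounds and \eqref{eq:divlow} into \eqref{eq:ibp}, and average over $B$. Since $j_t > 0$, we obtain
\[
\E\big[j_t\one\{q_t \le \rho\}\big] \le Cr^3\rho\log(1/\rho)\;\E\big[j_t\one\{q_t \le 1\}\big] + C\rho\, n^3e^{-\eta\gamma t/5}.
\]
Finally, $r^3\rho = c_1^{3/4}\rho^{1/4}$. So for small $c_1$, both $Cr^3\rho\log(1/\rho)$ and $C\rho$ are at most $\frac12\rho^{1/5}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:collapse}}\label{sec:collapse}
Put $\zeta_t = \xi_t^2(1+\eta\nu)^2$. In this proof and the next, we use the projection only through the implications
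\begin{equation}\label{eq:sign}
\zeta_t < 1 \;\Rightarrow\; \Tr(X_{t+1}) \ge \Tr(\Xo), \qquad \zeta_t > 1 \;\Rightarrow\; \Tr(X_{t+1}) \le \Tr(\Xo).
\end{equation}
On the sphere, both traces equal $1$. On the ball, $\zeta_t < 1$ forces $\xi_t < 1$, so $\Tr(X_{t+1}) = 1$. Likewise $\zeta_t > 1$ forces $\nu > 0$, so $\Tr(\Xo) = 1$. We also use that $\phi$ is operator monotone on positive semi-definite matrices.

\begin{proof}
Let $\overline G_t = G_t/(1+\eta\nu)$, so that $X_{t+1} = \zeta_t\overline G_t\phi(X_t)\overline G_t^H$. Let $\widehat X = \diag(\Sigma, \sigma I_{n-r})$. By \eqref{eq:Gnear},
\[
\widehat X^{-1/2}\,\overline G_t\,\phi(\widehat X)^{1/2} = \diag(I, e^{-\eta a_r}I) + O(\eta\epsilon/\sqrt\sigma).
\]
Hence $\overline G_t\phi(\widehat X)\overline G_t^H \preceq e^{\eta\sigma}\widehat X$.

Fix $s$, and for $t \ge s$ let $\lambda_t = \sigma^{-1}\prod_{k=s}^{t-1}(e^{\eta\sigma}\zeta_k)$. We claim that $\lambda_t \ge 1$ and $X_t \preceq \lambda_t\widehat X$. This is clear for $t = s$. If it holds at time $t$, then $\phi(X_t) \preceq \phi(\lambda_t\widehat X) \preceq \lambda_t\phi(\widehat X)$, and so $X_{t+1} \preceq \lambda_{t+1}\widehat X$. If $\zeta_t \ge 1$, then clearly $\lambda_{t+1} \ge 1$. Otherwise, since $X_{t+1}$ has rank $r$, \eqref{eq:sign} gives $\Tr(\Xo) \le \Tr(X_{t+1}) \le \lambda_{t+1}\Tr(\Xo)$, and again $\lambda_{t+1} \ge 1$.

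We have shown that $\prod_{k=s}^{t-1}\zeta_k^{-1} \le \sigma^{-1}e^{2\eta\gamma(t-s)}$ for all $s \le t$. By \eqref{eq:Gnear}, the least singular value of $\overline G_t$ is at least $e^{-2\eta\gamma}$. Therefore
\[
\sigma_r(X_{t+1})^{-1} \le \zeta_t^{-1}e^{4\eta\gamma}\big(\sigma_r(X_t)^{-1} + 2\eta\big).
\]
Unrolling this recursion proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:contract}}\label{sec:contract}
\begin{proof}
For $t \ge t_1$, the range of $X_t$ is the graph of a matrix $Y_t$ with $\|Y_t\|_2 = b_t$. Put $\Delta_t = (I + Y_t^HY_t)^{1/2}$ and $O_t = \binom{I}{Y_t}\Delta_t^{-1}$. Then $O_t$ has orthonormal columns, and $X_t = O_t\Sigma_tO_t^H$ with $\Sigma_t \succ 0$ and $\Tr(\Sigma_t) = \Tr(X_t)$. Define
\[
h_t = \min\big\{\log(\lambda_+/\lambda_-) \;:\; 0<\lambda_- \le 1 \le \lambda_+, \;\; \lambda_-\Sigma \preceq \Sigma_t \preceq \lambda_+\Sigma\big\}, \qquad \mathcal L_t = h_t + b_t/\sqrt\sigma .
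\]
The choice $\lambda_- = \sigma_r(X_t)$, $\lambda_+ = 1/\sigma$ gives the bound on $\mathcal L_{t_1}$.

Let $e_t = \|X_t - \Xo\|_F \le 2$. If $h_t \le 1$, then $-2h_t\Sigma \preceq \Sigma_t - \Sigma \preceq 2h_t\Sigma$, and so $\|\Sigma_t - \Sigma\|_F \le 2h_t$. Since $O_t = \binom I0 + O(b_t)$, in all cases
\begin{equation}\label{eq:et}
e_t \le C\big(b_t + \min\{h_t, 1\}\big) \le C\mathcal L_t .
\end{equation}

\noindent\emph{The angle.}
By \eqref{eq:Glip}, the matrices $G_t^{12}$, $G_t^{21}$ and $G_t^{11} - D$ are all $O(\eta\epsilon e_t)$. Since $Y_{t+1} = (G_t^{21} + G_t^{22}Y_t)(G_t^{11} + G_t^{12}Y_t)^{-1}$, we get
\begin{equation}\label{eq:brec}
b_{t+1} \le (1 - \eta\sigma/4)\,b_t + C\eta\epsilon e_t, \qquad \|Y_{t+1} - Y_t\|_2 \le C\eta(b_t + \epsilon e_t).
\end{equation}
We have $G_tO_t = O_{t+1}\widetilde F_t$, where $\widetilde F_t = \Delta_{t+1}(G_t^{11} + G_t^{12}Y_t)\Delta_t^{-1}$. By \eqref{eq:brec}, $\Delta_{t+1} - \Delta_t = O(\eta(b_t^2 + \epsilon e_t))$. Also $\Delta_tD\Delta_t^{-1} - D = O(\eta b_t^2)$, because $D - I = O(\eta)$ and $\Delta_t - I = O(b_t^2)$. Thus $\widetilde F_t = D + O(\eta(b_t^2 + \epsilon e_t))$. Setting $\overline F_t = \widetilde F_t/(1+\eta\nu)$ and $\mathsf{err}_t = \eta\sigma^{-1/2}(b_t^2 + \epsilon e_t)$, we obtain
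\begin{equation}\label{eq:Srec}
\Sigma_{t+1} = \zeta_t\,\overline F_t\,\phi(\Sigma_t)\,\overline F_t^H, \qquad \Sigma^{-1/2}\,\overline F_t\,\phi(\Sigma)^{1/2} = I + O(\mathsf{err}_t).
\end{equation}

\noindent\emph{The eigenvalues.}
Let $\lambda_\pm$ attain $h_t$, and put $\lambda_\pm' = \lambda_\pm(1 + 2\eta\sigma)/(1 + 2\eta\sigma\lambda_\pm)$. Then $\lambda_-' \le 1 \le \lambda_+'$. By monotonicity of $\phi$, and since $\Sigma \succeq \sigma I$,
\[
\lambda_-'\phi(\Sigma) \preceq \phi(\lambda_-\Sigma) \preceq \phi(\Sigma_t) \preceq \phi(\lambda_+\Sigma) \preceq \lambda_+'\phi(\Sigma).
\]
Moreover,
\[
\log\frac{\lambda_+'}{\lambda_-'} = h_t + \log\Big(1 - \frac{2\eta\sigma\lambda_+}{1 + 2\eta\sigma\lambda_+}\big(1 - e^{-h_t}\big)\Big) \le h_t - \eta\sigma\min\{h_t, 1\}.
\]
By \eqref{eq:Srec}, $\lambda_-''\Sigma \preceq \Sigma_{t+1} \preceq \lambda_+''\Sigma$, where $\lambda_\pm'' = \zeta_t\,e^{\pm C\mathsf{err}_t}\lambda_\pm'$.

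We check that $\lambda_-'' \le 1 \le \lambda_+''$. This is clear if $\zeta_t = 1$. If $\zeta_t < 1$, the first inequality is clear, and the second follows by taking traces and using \eqref{eq:sign}. The case $\zeta_t > 1$ is symmetric. Hence
\begin{equation}\label{eq:hrec}
h_{t+1} \le h_t - \eta\sigma\min\{h_t, 1\} + C\,\mathsf{err}_t .
\end{equation}

\noindent\emph{Conclusion.}
Adding \eqref{eq:hrec} to $\sigma^{-1/2}$ times the first inequality in \eqref{eq:brec} gives
\[
\mathcal L_{t+1} \le \mathcal L_t - \tfrac{\eta\sigma}{4}\big(\min\{h_t, 1\} + b_t/\sqrt\sigma\big) + C\,\mathsf{err}_t .
\]
By hypothesis $b_t \le Cc_0\sigma$, and $\epsilon/\sqrt\sigma \le c_0\sigma$. With \eqref{eq:et}, this gives $\mathsf{err}_t \le Cc_0\eta\sigma\big(\min\{h_t,1\} + b_t/\sqrt\sigma\big)$. For small $c_0$, the error term absorbs at most half of the decrease. Since $\min\{h_t,1\} + b_t/\sqrt\sigma \ge \min\{\mathcal L_t, 1\}$, the lemma follows.
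\end{proof}

\subsection{Proofs of Corollaries \ref{cor:qst} and \ref{cor:fgd}}

\begin{proof}[Proof of Corollary \ref{cor:qst}]
By Liu's theorem, with high probability $\A$ has the $(2r+1,\delta)$-RIP with $\delta = c_0s^2/(4r^3)$. Let $\Xo$ be optimal for \eqref{eq:factored}. The inequality $f(\Xo) \le f(X^\natural)$ gives
\[
\tfrac{1-\delta}{2}\|\Xo - X^\natural\|_F^2 \le \ip{\A^*(w)}{\Xo - X^\natural} \le \sqrt{2r}\,\|\A^*(w)\|_2\,\|\Xo - X^\natural\|_F .
\]
So $\|\Xo - X^\natural\|_F \le 4\sqrt r\,\|\A^*(w)\|_2$. By Assumption \ref{ass:rip}, $\|\nabla f(\Xo)\|_2 \le 9\sqrt r\,\|\A^*(w)\|_2$. For small $c$, it follows that $\sigma_r(\Xo) \ge s/2$ and $\|\nabla f(\Xo)\|_2 \le \delta$. Theorem \ref{thm:main} now applies, and the triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fgd}]
After dividing $U_t$ by $\sqrt\lambda$ and $\Xo$ by $\lambda$, we may assume that $\lambda = 1$. Then $\|\Xo\|_F \le 1/(4\sqrt r)$, and Theorem \ref{thm:main} applies on the ball to $f(X) = \frac12\|\A(X - \Xo)\|^2$. It remains to check that the projection never acts.

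If $\Tr(X_t) \le \frac12$, the trace after a gradient step is at most $\frac12(1+4\eta)^2 \le 1$. If $\frac12 < \Tr(X_t) \le 1$, then $\|X_t\|_F \ge 1/(2\sqrt r)$, and
\[
\ip{\nabla f(X_t)}{X_t} \ge \|X_t\|_F\big(\|X_t\|_F - \|\Xo\|_F\big) - 2\delta \ge \tfrac{1}{8r} - 2\delta .
\]
In this case the gradient step changes the trace by at most $-2\eta(\frac1{8r} - 2\delta) + 16\eta^2$, which is negative by \eqref{eq:cond}.
\end{proof}

\end{document}
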